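# A Short Convergence Proof for a Generalized Projection Method of Strongly Sub-feasible Directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem of Jian, Guo and Yang for their generalized projection method. For continuously differentiable problems satisfying their linear independence condition, the theorem says that every accumulation point of a bounded sequence of iterates is a KKT point. The proof treats the discontinuous quantities in the method as additional coordinates. On the resulting closed set the search direction is continuous, so the line search has to be examined at only one point. Under additional conditions on the parameters, we also obtain convergence of the whole sequence when it has an isolated accumulation point, and finite entry into the feasible set of the penalized problem when the constraint gradients are locally Lipschitz.

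**Key words:** *general constrained optimization; generalized projection; strongly sub-feasible directions; global and strong convergence*

**Mathematics Subject Classification:** *90C30, 65K10*

## 1 Introduction

Let $f_0,\dots,f_m:R^n\to R$ be continuously differentiable, and let $L=\{1,\dots,m\}$ be the disjoint union of $L_1$ and $L_2$. The problem studied in this paper is

$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\ j\in L_1;\qquad f_j(x)=0,\ j\in L_2. \tag{1.1}$$

To bring it within reach of feasible direction methods, Mayne and Polak [7] used a parameter $c>0$ and the penalized problem

$$\min F(x;c)=f_0(x)-c\sum_{j\in L_2}f_j(x)\quad\text{s.t.}\quad x\in X^+=\{x: f_j(x)\le 0,\ j\in L\}. \tag{1.2}$$

Infeasible starting points are handled by the Phase I–Phase II methods of Polak, Trahan and Mayne [10], and by Jian's strongly sub-feasible methods [3], in which a satisfied inequality stays satisfied. Jian and Zhang [5] combined the latter with a generalized form of Rosen's gradient projection [11]. Jian, Guo and Yang [4] applied this combination to (1.2) and obtained Algorithm A below. Different algorithms for infeasible starts can be found in [2, 6].

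The main result of [4], Theorem 3.5 there, is the global convergence of Algorithm A. Its proof, the only earlier one we know, uses seven lemmas, three of which are referred to other papers. It analyzes the line search twice, at a single iterate and then along a subsequence, each time by cases on the constraints. These estimates are needed because the search direction is a discontinuous function of the iterate.

The discontinuity comes from two switching rules. We record their outcomes as extra coordinates and allow both outcomes at a tie. The resulting proof has the following features:

- all formulas are continuous on one closed set, so no index sets have to stabilize and no limiting quantities have to be defined;
- one inequality covers the line search tests for all constraints, violated or not;
- the argument that makes the line search finite also bounds the step sizes from below;
- the theorem keeps its original assumptions (A1 and A2 below) and its full parameter range, and no outside result beyond elementary analysis is used.

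Passing to a closed graph is an idea of Zangwill [12], and arguing from a locally uniform decrease is the approach of Polak [9]. Lemma 2.2 condenses the algebra of [4, Lemmas 2.1 and 2.2], and the penalty argument in Lemma 3.1 is the usual one for the scheme of [7]. Our contribution is the choice of the closed set and the shortening it brings.

The proof of the main theorem occupies Sections 2 and 3. Section 4 derives the two supplementary theorems of [4]. One assertion there, the eventual feasibility of the full step, is proved for locally Lipschitz constraint gradients. We show by an example that it fails if the second derivatives are only assumed to exist.

## 2 Description of Algorithm

Fix parameters $r,\xi\ge0$, $\alpha,\beta\in(0,1)$ and $p,c_{-1},\gamma,r_0>0$. Write

$$g_j=\nabla f_j(x),\qquad A=(g_j,\ j\in L),\qquad \psi=\psi(x)=\max\{0,f_1(x),\dots,f_m(x)\},$$

and $\mathbf 1=(1,\dots,1)^T$. We use the conventions $0^0=1$ and $\max\emptyset=0$. The constraint qualification of [4] is the following.

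**Assumption A1** *For every $x$, the gradients $g_j$ for which $j\in L_2$ or $f_j(x)\in\{0,\psi(x)\}$ are linearly independent.*

Let $H$ be the closed set of pairs $(x,h)\in R^n\times R^m$ such that

$$h_j\ge0,\qquad f_j(x)+h_j\in\{0,\psi(x)\},\qquad j\in L. \tag{2.1}$$

For such a pair put $D_j=h_j^p$ for $j\in L_1$, $D_j=0$ for $j\in L_2$, and

$$D=\operatorname{diag}(D_j),\qquad B=A^TA+D,\qquad \pi=-B^{-1}A^Tg_0,\qquad z=g_0+A\pi. \tag{2.2}$$

The matrix $B$ is positive definite. Indeed, if $v^TBv=0$, then $Av=0$ and $v$ is supported on $\{j:D_j=0\}$. The gradients with these indices are independent by (2.1) and A1, so $v=0$.

A *state* is a tuple $\sigma=(x,h,u,c)$ with $(x,h)\in H$, $u\in R^m$, $c\in R$ and

$$\begin{cases}(\pi_j\le0,\ u_j=-1)\ \text{ or }\ (\pi_j\ge0,\ u_j=D_j), & j\in L_1;\\ u_j=h_j\ \text{ and }\ c\ge|\pi_j|+r_0, & j\in L_2.\end{cases} \tag{2.3}$$

Let $S$ be the set of states. For $\sigma\in S$ put $\hat\pi_j=\pi_j$ for $j\in L_1$ and $\hat\pi_j=\pi_j+c$ for $j\in L_2$. By (2.3), every product $\hat\pi_ju_j$ is nonnegative. Define

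$$\mu=\mathbf 1^T\hat\pi,\qquad \rho=\frac{\|z\|^2+\hat\pi^Tu+\psi}{1+|\mu|}\ge0,\qquad \tau=\rho^{1+\xi}+r\psi,\qquad \eta=\psi(\rho^\xi+r\mu), \tag{2.4}$$

$$w=\rho^\xi u-\tau\mathbf 1,\qquad d=-\rho^\xi z+AB^{-1}w. \tag{2.5}$$

**Lemma 2.1.** *Suppose that A1 holds.*

(i) *$S$ is closed, and $B^{-1}$ and all quantities in (2.2), (2.4) and (2.5) are continuous on $S$.*

(ii) *If $\rho=0$ at a state, then its component $x$ is a KKT point of (1.1).*

*Proof.* (i) Since $B$ is invertible throughout $H$, the quantities in (2.2) are continuous on $H$. Hence the conditions (2.3) are closed, and the remaining formulas are continuous.

(ii) If $\rho=0$, then $g_0+A\pi=0$, $\psi=0$, and $\hat\pi_ju_j=0$ for all $j$. By (2.1), $f_j(x)=-h_j\le0$. For $j\in L_2$ we have $\hat\pi_j\ge r_0$, so $h_j=0$. For $j\in L_1$, (2.3) gives $\pi_j\ge0$ and $\pi_jh_j^p=0$. These are the KKT conditions with multiplier $\pi$. □

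**Lemma 2.2.** *Suppose that A1 holds. At every state, with $\nabla F=\nabla F(x;c)$,*

(i) $\nabla F^Td\le\eta-\rho^{1+\xi}$;

(ii) *$A^Td=w-Dq$, where $q=B^{-1}w-\rho^\xi\pi$. In particular, $g_j^Td\le-\tau$ if $h_j=0$.*

*Proof.* The definitions give

$$A^Tz=-D\pi,\qquad \nabla F=z-A\hat\pi,\qquad D\hat\pi=D\pi.$$

Hence $A^T\nabla F=-B\hat\pi$ and $\nabla F^Tz=\|z\|^2+\pi^TD\pi\ge\|z\|^2$. Therefore

$$\begin{aligned}\nabla F^Td=-\rho^\xi\nabla F^Tz-\hat\pi^Tw&\le-\rho^\xi(\|z\|^2+\hat\pi^Tu)+\tau\mu\\&=\eta-\rho^{1+\xi}(1+|\mu|-\mu)\le\eta-\rho^{1+\xi}.\end{aligned}$$

Next, $A^Td=\rho^\xi D\pi+(B-D)B^{-1}w=w-Dq$. If $h_j=0$, then $D_j=0$ and $u_j\le0$, so $g_j^Td=w_j\le-\tau$. □

We now state the method of [4]. An index $k$ marks quantities evaluated at iteration $k$.

**Algorithm A** Choose $x^0\in R^n$ and set $k=0$.

**Step 1** (Penalty parameter). Put $h_j^k=\psi_k-f_j(x^k)$ if $f_j(x^k)>0$, and $h_j^k=-f_j(x^k)$ otherwise. Compute $\pi^k$ and $s_k=r_0+\max_{j\in L_2}|\pi_j^k|$. Put $c_k=\max\{s_k,c_{k-1}+\gamma\}$ if $s_k>c_{k-1}$, and $c_k=c_{k-1}$ otherwise.

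**Step 2** (Direction). Determine $u^k$ from (2.3), taking $u_j^k=D_j^k$ when $j\in L_1$ and $\pi_j^k=0$. Since $c_k\ge s_k$, the tuple $\sigma^k=(x^k,h^k,u^k,c_k)$ is a state. Stop if $\rho_k=0$. Otherwise compute $d^k$.

**Step 3** (Line search). If $\psi_k>0$ and $x^k+d^k\in X^+$, put $\lambda_k=1$. Otherwise let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\delta_k\Big\{F(x^k+\lambda d^k;c_k)-F(x^k;c_k)-\lambda\big[\alpha\nabla F(x^k;c_k)^Td^k+(1-\alpha)\eta_k\big]\Big\}\le0, \tag{2.6}$$

$$f_j(x^k+\lambda d^k)\le\max\{0,\psi_k-\alpha\lambda\tau_k\}\quad\text{if } f_j(x^k)>0, \tag{2.7}$$

$$f_j(x^k+\lambda d^k)\le0\quad\text{if } f_j(x^k)\le0. \tag{2.8}$$

Here $\delta_k=1$ if $\psi_k=0$, and $\delta_k\ge0$ is arbitrary otherwise.

**Step 4** (Update). Put $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one, and return to Step 1.

**Remark 1** Only the notation differs from [4]. The objects $Q_k$, $P_kg_0(x^k)$, $\omega(x^k)$ and $v^k$ of that paper are our $B^{-1}A^T$, $z$, $\hat\pi^Tu$ and $u-\rho\mathbf 1$ at $\sigma^k$. Thus $\rho_k$ and $d^k$ agree with formulas (2.5) and (2.7) there.

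**Lemma 2.3.** *Suppose that A1 holds, and let $\bar\sigma$ be a state with $\rho(\bar\sigma)>0$. There are $\bar\lambda\in\{1,\beta,\beta^2,\dots\}$ and a neighborhood $U$ of $\bar\sigma$ in $S$ such that (2.6)–(2.8) hold with $\lambda=\bar\lambda$ whenever $\sigma^k\in U$. In particular, Step 3 always terminates, and $\lambda_k\ge\bar\lambda$ whenever $\sigma^k\in U$.*

*Proof.* Consider the following continuous functions on $S\times R$:

$$\varphi_0(\sigma,\lambda)=F(x+\lambda d;c)-F(x;c)-\lambda\big[\alpha\nabla F^Td+(1-\alpha)\eta\big],$$

$$\varphi_j(\sigma,\lambda)=f_j(x+\lambda d)-f_j(x)-h_j+\alpha\lambda\tau,\qquad j\in L.$$

By the choice of $h^k$ in Step 1, the inequalities $\varphi_j(\sigma^k,\lambda)<0$, $0\le j\le m$, imply (2.6)–(2.8).

Fix $\sigma=\bar\sigma$. If $j\in L$ and $h_j>0$, then $\varphi_j$ is negative at $\lambda=0$. Each remaining function vanishes at $\lambda=0$, and by Lemma 2.2 its derivative there is at most $-(1-\alpha)\rho^{1+\xi}<0$. So all $m+1$ functions are negative at $(\bar\sigma,\bar\lambda)$ for some small power $\bar\lambda$ of $\beta$. By continuity they are negative on $U\times\{\bar\lambda\}$ for some neighborhood $U$ of $\bar\sigma$. Taking $\bar\sigma=\sigma^k$ shows that Step 3 terminates. □

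## 3 Global Convergence

As in [4], we make one more assumption.

**Assumption A2** *The sequence $\{x^k\}$ is bounded.*

**Lemma 3.1.** *Suppose that A1 and A2 hold. Then $c_k$ changes only finitely often, and the states $\sigma^k$ lie in a compact subset of $S$.*

*Proof.* The pairs $(x^k,h^k)$ are bounded, so they lie in a compact subset of $H$. Hence $\pi^k$, $s_k$ and $u^k$ are bounded. The parameter $c_k$ changes only when $c_{k-1}<\sup_i s_i$, and then it grows by at least $\gamma$. So it changes finitely often. Thus $\{\sigma^k\}$ is bounded, and $S$ is closed. □

The main theorem follows.

**Theorem 3.2** ([4, Theorem 3.5])**.** *Suppose that A1 and A2 hold. Either Algorithm A stops at a KKT point of (1.1), or it generates an infinite sequence all of whose accumulation points are KKT points of (1.1). In the second case, $\rho_k\to0$.*

*Proof.* If the algorithm stops, apply Lemma 2.1(ii). Otherwise, let $c$ be the final value of $c_k$.

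If some iterate lies in $X^+$, then so do all later ones, by (2.8). For large $k$ we then have $\eta_k=0$ and $\delta_k=1$, so (2.6) and Lemma 2.2(i) give

$$F(x^k;c)-F(x^{k+1};c)\ge\alpha\lambda_k\rho_k^{1+\xi}.$$

If no iterate lies in $X^+$, then (2.7) and (2.8) hold with $\lambda=\lambda_k$ at every iteration. Since $\psi_{k+1}>0$, they give

$$\psi_k-\psi_{k+1}\ge\alpha\lambda_k\rho_k^{1+\xi}. \tag{3.1}$$

Both $F(x^k;c)$ and $\psi_k$ are bounded, so in either case $\lambda_k\rho_k^{1+\xi}\to0$.

Let $\bar\sigma\in S$ be the limit of a subsequence of $\{\sigma^k\}$. If $\rho(\bar\sigma)>0$, then along this subsequence $\rho_k\to\rho(\bar\sigma)$ and, by Lemma 2.3, $\lambda_k\ge\bar\lambda>0$ eventually. This contradicts $\lambda_k\rho_k^{1+\xi}\to0$. Hence $\rho(\bar\sigma)=0$ for every such limit.

By Lemma 3.1, it follows that $\rho_k\to0$ and that every accumulation point of $\{x^k\}$ is the first component of a state with $\rho=0$. Lemma 2.1(ii) completes the proof. □

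## 4 Strong Convergence

In this section the algorithm is assumed not to stop. The supplementary results of [4] use the following assumption.

**Assumption A3** (i) *$\{x^k\}$ has an isolated accumulation point $x^*$.* (ii) *The functions $f_j$, $j\in L$, are twice differentiable.*

The first result contains [4, Theorem 4.1]. Its last step is the classical argument of Ostrowski [8].

**Theorem 4.1.** *Suppose that A1 and A2 hold and $\xi>0$. Then $\psi_k\to0$ and $\|x^{k+1}-x^k\|\le\|d^k\|\to0$. If A3(i) also holds, then $x^k\to x^*$.*

*Proof.* Continuous functions of $\sigma^k$ are bounded, by Lemma 3.1. So (2.4) and (2.5) give

$$\psi_k=O(\rho_k),\qquad \|d^k\|+\|q^k\|=O(\rho_k^\xi+\psi_k), \tag{4.1}$$

and these quantities tend to zero by Theorem 3.2.

Under A3(i), choose $\varepsilon>0$ so that $x^*$ is the only accumulation point within distance $2\varepsilon$ of $x^*$. For large $k$, the steps are shorter than $\varepsilon$ and no iterate satisfies $\varepsilon\le\|x^k-x^*\|\le2\varepsilon$. The sequence therefore eventually stays in the $\varepsilon$-ball about $x^*$, and so it converges to $x^*$. □

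The second result corresponds to [4, Theorem 4.3], which assumes A1–A3 and $\xi,p,r>1$. The proof there uses a Taylor remainder $O(\|d^k\|^2)$, which is valid if A3(ii) means twice *continuously* differentiable. With that reading, part (i) below contains the whole theorem and does not need A3(i). Part (ii) covers the literal reading.

**Theorem 4.2.** *Suppose that A1 and A2 hold, $\xi,r>1$ and $p\ge1$.*

(i) *If $\nabla f_j$ is locally Lipschitz for each $j\in L$, then $x^k+d^k\in X^+$ and $x^k\in X^+$ for all large $k$.*

(ii) *If instead A3 holds, then $x^k\in X^+$ for all large $k$.*

*Proof.* Since $p\ge1$ and $h^k$ is bounded, there is a constant $C$ with $D_j^k\le Ch_j^k$ and $u_j^k\le Ch_j^k$ for all $j$ and $k$. By Lemma 2.2(ii) and (4.1), for large $k$ and every $j\in L$,

$$g_j(x^k)^Td^k\le C(\rho_k^\xi+|q_j^k|)h_j^k-\tau_k\le h_j^k-\tau_k.$$

Put $\kappa_k=\rho_k^{1+\xi}+(r-1)\psi_k>0$. Using $f_j(x^k)+h_j^k\le\psi_k$, (4.1) and $2\xi>1+\xi$, we get

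$$f_j(x^k)+g_j(x^k)^Td^k\le-\kappa_k,\qquad \|d^k\|^2=o(\kappa_k). \tag{4.2}$$

(i) The Taylor remainder is $O(\|d^k\|^2)$, so (4.2) gives $x^k+d^k\in X^+$ for large $k$. Step 3 then gives $x^{k+1}\in X^+$.

(ii) We use a Łojasiewicz-type length estimate, as in [1]. By (2.8), it suffices to rule out that $\psi_k>0$ for all $k$. In that case $x^k+d^k\notin X^+$ for all $k$. Theorem 4.1 shows that $\psi(x^*)=0$ and that $e_k=\|x^k-x^*\|$ is positive and tends to zero.

Each $\nabla f_j$ is differentiable at $x^*$, so the Taylor remainder is $O(e_k\|d^k\|+\|d^k\|^2)$. Now (4.1) and (4.2) force $\kappa_k\le O(e_k\rho_k^\xi)+o(\kappa_k)$. Consequently

$$\psi_k=O(e_k\rho_k^\xi)=o(e_k),\qquad \|d^k\|=O(\rho_k^\xi).$$

Substituting these bounds in (3.1), we find $a>0$ such that, for large $i$,

$$\psi_i-\psi_{i+1}\ge a(\psi_i/e_i)^{1/\xi}\|x^{i+1}-x^i\|.$$

With $\theta=1-1/\xi\in(0,1)$, concavity of $t^\theta$ gives

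$$\psi_i^\theta-\psi_{i+1}^\theta\ge a\theta\, e_i^{-1/\xi}\|x^{i+1}-x^i\|.$$

There are arbitrarily large $k$ with $e_k=\max_{i\ge k}e_i$. For such $k$, summing over $i\ge k$ yields $\psi_k^\theta\ge a\theta e_k^\theta$. This contradicts $\psi_k=o(e_k)$. □

**Remark 2** Under the literal reading of A3, the conclusion $x^k+d^k\in X^+$ can fail, so it cannot be added to part (ii). Take $L=L_1=\{1\}$, $p=r=\xi=2$, $\alpha=1/2$ and $\beta=2/3$. For small $t_0>0$ put

$$t_{k+1}=t_k-\tfrac16t_k^{15},\qquad y_k=\tfrac1{12}\sum_{i\ge k}t_i^{18}.$$

The series converges because $t_i^{18}=6t_i^3(t_i-t_{i+1})$, and $(t_k,y_k)\to0$. Let $\chi$ be smooth on $[0,1]$ and equal to $0$ near $0$, to $1$ on $[1/4,3/4]$, and to $1/12$ near $1$. Define

$$b(t)=-y_k+t_k^{18}\,\chi\Big(\frac{t_k-t}{t_k-t_{k+1}}\Big),\qquad t_{k+1}\le t\le t_k,$$

with $b=0$ for $t\le0$ and $b=-y_0$ for $t\ge t_0$. Then $b$ is continuous, smooth away from $0$, and satisfies $b'(t)=O(|t|^3)$. Hence it is twice differentiable everywhere.

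Let $f_0(t,y)=t^4/4-y$ and $f_1(t,y)=y+b(t)$. At $x^k=(t_k,y_k)$ we have $f_1=0$, $g_1=(0,1)^T$, $\pi=1$, $\rho=t_k^6/2$ and $d^k=-(t_k^{15}/4,\ t_k^{18}/8)^T$. The first coordinate of $x^k+d^k$ lies in the middle half of $[t_{k+2},t_{k+1}]$, so

$$f_1(x^k+d^k)=t_{k+1}^{18}-t_k^{18}/24>0.$$

The step $\beta$ leads to the feasible point $(t_{k+1},y_{k+1})$. It lowers $f_0$ by $t_k^{18}/12+O(t_k^{32})$, while (2.6) requires only $t_k^{18}/24$, so it is accepted. Thus these points are the iterates and A1–A3 hold, but the full step is never feasible.
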